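\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calA}{{\cal A}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\Grid}{\mbox{\sc Grid}}
\newcommand{\claim}[2]{\par\medskip\noindent{\bf Claim~#1.} {\it #2}\par\smallskip}

\begin{document}

\title{Preemptive Scheduling of Equal-Length Jobs\\ without Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ jobs of a common integer length $p$, with integer release
times, deadlines and weights, on $m$ identical machines. Jobs may be
preempted but may not migrate. When $p$ is part of the input, we show that
deciding whether all jobs can be completed is strongly NP-complete for
every fixed $m\ge 2$, although this question is polynomial both with
migration and without preemption. For fixed $m$ and $p$, we maximize the
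weighted throughput in time $n^{O(\log n)}$. Under the Exponential Time
Hypothesis, the order of this exponent is optimal whenever $m\ge2$ and
$p\ge 2m-1$. Under this hypothesis, therefore, weighted throughput on two
machines with jobs of length~$3$ is neither polynomial nor NP-hard. When
$m$ is part of the input, weighted throughput is polynomial for $p\le 2$
and strongly NP-hard for every fixed $p\ge 3$.
\end{abstract}


\section{Introduction}

An instance of the problem considered in this paper consists of $m$
identical machines and $n$ jobs. Every job $j$ needs $p$ units of
processing, and has a release time $r_j$, a deadline $d_j$ and a weight
$w_j\ge0$. All these numbers are integers. A job may be interrupted any
number of times, but it must always resume on the machine where it started.
The \emph{feasibility problem} asks whether all jobs can be completed on
time. The \emph{weighted throughput problem} asks for a schedule that
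maximizes the total weight of the jobs completed on time.

For one machine, Baptiste~\cite{Bap99} showed that the weighted problem is
polynomial, and Baptiste, Chrobak, D\"urr, Jawor and Vakhania~\cite{BCDJV04}
solved it in time $O(n^4)$. The latter paper ends by proposing the
multi-processor version without migration, and the question is raised again
in the survey~\cite{VWRP24}. The restriction is natural in real-time
systems, where moving a half-executed job to another processor costs more
than interrupting it.

The two neighboring models suggest that the problem should be easy. With
migration, feasibility is a flow problem~\cite{Hor74}. Without preemption,
feasibility for equal-length jobs is polynomial for any number of
machines~\cite{Sim83}, and weighted throughput is polynomial if either
$m$~\cite{BBKT04} or $p$~\cite{HM25} is fixed. We show that the model in
between is harder than both: \emph{feasibility is strongly NP-complete
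already on two machines}. The reduction uses a job length that grows with
the instance. For fixed $m$ and $p$ we give an $n^{O(\log n)}$-time
algorithm for the weighted problem. For $m\ge 2$ and $p\ge 2m-1$ we prove a
matching lower bound, assuming the Exponential Time Hypothesis (ETH). Thus,
under ETH, the two-machine weighted problem lies strictly between
polynomial and NP-hard for every fixed $p\ge3$.

\begin{figure}[htbp]
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{2.5cm}p{5cm}p{4.2cm}}\hline
 & $p\le2$ & fixed $p\ge3$ & $p$ in the input\\ \hline
$m=1$ & $O(n^4)$ \cite{BCDJV04} & $O(n^4)$ \cite{BCDJV04}
 & $O(n^4)$ \cite{BCDJV04}\\
$m=2$ & polynomial\newline (Thm.~\ref{thm:two})
 & $n^{O(\log n)}$, optimal under ETH\newline
   (Thms.~\ref{thm:alg}, \ref{thm:eth})
 & strongly NP-hard, even feasibility (Thm.~\ref{thm:npc})\\
fixed $m\ge3$ & polynomial\newline (Thm.~\ref{thm:two})
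 & $n^{O(\log n)}$, optimal under ETH if $p\ge2m-1$
   (Thms.~\ref{thm:alg}, \ref{thm:eth})
 & strongly NP-hard, even feasibility (Thm.~\ref{thm:npc})\\
$m$ in the input & polynomial\newline (Thm.~\ref{thm:two})
 & strongly NP-hard\newline (Thm.~\ref{thm:three})
 & strongly NP-hard \cite{HM25}, even feasibility (Thm.~\ref{thm:npc})\\
\hline
\end{tabular}
\caption{Weighted throughput of preemptive equal-length jobs without
migration.}\label{fig:results}
\end{center}
\end{figure}

Figure~\ref{fig:results} summarizes the results. The closest earlier
hardness result is due to Heeger and Molter~\cite{HM25}, who proved that
non-preemptive throughput maximization is NP-hard when $m$ and $p$ are both
part of the input. Their instances have $d_j-r_j<2p$ for all $j$, so
preemption without migration does not help, and their result carries over
to our model. It does not cover feasibility, fixed $m$, or fixed $p$. Other
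work on non-migratory schedules has compared them with migratory ones, for
jobs of arbitrary lengths. Kalyanasundaram and Pruhs~\cite{KP01} showed that
$6m-5$ machines suffice to eliminate migration, and Megow and
Zondervan~\cite{MZ26} obtained the tight bound $2m-1$.


\section{Preliminaries}

\paragraph{Terminology and notation.}
The machines are numbered $0,\dots,m-1$. The \emph{window} of job $j$ is
$[r_j,d_j)$, and $j$ is \emph{tight} if its window has length $p$.
\emph{Time unit} $t$ is the interval $[t,t+1)$. A \emph{slot} is a time
unit on a particular machine. A \emph{schedule} gives each job that it
completes $p$ slots of a single machine within its window, using no slot
twice. A set of jobs is \emph{feasible} if some schedule completes all of
them. We allow negative times, since an instance can always be shifted.

\paragraph{Calendars.}
As a tool, we also use instances with a \emph{calendar}, which is a finite
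set of \emph{open} slots. Only open slots may be used. An instance without
a calendar is called \emph{ordinary}. If we list the open slots in order of
time, then every window becomes an interval of the list. So we may assume,
whenever convenient, that the time units are $0,\dots,T-1$ and that in unit
$t$ exactly one machine $\mu_t$ is open. We call $T$ the length of the
calendar.

\paragraph{One machine.}
Hall's theorem gives the following well-known criterion.
\begin{description}
\item[(H)] A set of jobs fits on machine $i$ if and only if every interval
with $\ell$ open slots of $i$ contains the windows of at most
$\lfloor \ell/p\rfloor$ of these jobs.
\end{description}
It suffices to test intervals from a release time to a deadline. The
condition is also necessary when preemptions at fractional times are
allowed, so these do not help. A set that satisfies (H) can be scheduled by
always running an available job with the earliest deadline. In an ordinary
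instance this rule completes job $j$ by time $r_j+np$, so our algorithms
may assume that $r_j+p\le d_j\le r_j+np$, and also that $m\le n$.

\begin{lemma}\label{lem:stretch}
Let $p\le p'$ be fixed. An instance with job length $p$, ordinary or with a
calendar, can be converted in polynomial time into an instance of the same
kind with job length $p'$ and the same feasible sets.
\end{lemma}

\begin{proof}
Replace every $p$-th time unit by $p'-p+1$ units. With a calendar
$\mu_0,\dots,\mu_{T-1}$, do this for every $p$-th open slot of each
machine. An interval that had $\ell$ slots of a machine now has $\ell'$,
where $\lfloor \ell'/p'\rfloor=\lfloor \ell/p\rfloor$. Now apply (H).
\end{proof}

Closing a slot by inserting a short job is not possible in our model. The
next lemma achieves the same effect with jobs of length $p$.

\begin{lemma}\label{lem:calendar}
Let $p=m\delta-1$ for integers $m,\delta\ge2$. Consider a two-machine
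instance with job length $p$ and a calendar of length $T$. In time
polynomial in its size and in $p$, we can assign new windows to its jobs
and add a set $\calA$ of jobs of length $p$, so that a set $\calJ$ of
original jobs was feasible if and only if $\calJ\cup\calA$ is feasible on
$m$ ordinary machines. All new times are $O(p^2T)$.
\end{lemma}

\begin{proof}
Let $H=mp(T+1)$. For $-m\le a<H$ add a tight job $f_a$ with window
$[a\delta+1,(a+m)\delta)$. The jobs $f_a,\dots,f_{a+m-1}$ all need time
unit $(a+m)\delta-1$, so they run on different machines. Up to renaming the
machines, the only schedule of these jobs therefore puts $f_a$ on machine
$a\bmod m$. Within $[0,H\delta)$, it leaves machine $i$ free exactly in the
units $(sm+i)\delta$, for $0\le s<p(T+1)$. Call this slot \emph{hole} $s$
of machine $i$.

For a unit $t$ of the calendar, let $c_t$ be the number of $t'<t$ with
$\mu_{t'}=\mu_t$. We \emph{reserve} for $t$ the hole $pt+(c_t\bmod p)$ of
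machine $\mu_t$. The reserved holes appear in the order of $t$. The new
window of an original job $j$ runs from the hole reserved for $r_j$ through
the hole reserved for $d_j-1$.

On each machine, the number of unreserved holes before any reserved hole is
a multiple of $p$. So we can cut the unreserved holes, from the left, into
groups of $p$ consecutive holes of that machine. Fewer than $p$ holes per
machine are left over, and they come after all reserved holes. For each
group add a job whose window runs from its first through its last hole.
This window has $p$ holes of the group's machine and only $p-1$ holes of
any other machine, so the job must occupy exactly its group. Hence the
added jobs leave to the original jobs precisely the reserved holes, which
form a copy of the calendar.
\end{proof}

For the weighted problem, we make each job of $\calA$ heavier than all
original jobs together. Every optimal schedule then completes $\calA$.


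\section{NP-Completeness on Two Machines}

\paragraph{Normal formulas.}
A \emph{formula} has variables $1,\dots,N$ and two families
$\calC_0,\calC_1$ of \emph{clauses}, each clause being a set of two or
three variables. A \emph{solution} is a map $x$ from the variables to
$\{0,1\}$ such that every $C\in\calC_i$ contains a variable $v$ with
$x(v)\ne i$. The smallest variable $u$ and the largest variable $w$ of a
clause are its \emph{left end} and \emph{right end}, and
$[u,w]=\{u,\dots,w\}$ is its \emph{range}. A third variable is its
\emph{middle}. A formula is \emph{normal} if:
\begin{description}
\item[(n1)] Within each family, any two ranges are disjoint or nested, and
the left ends are distinct.
\item[(n2)] Every clause of size three has the form $\{u,w-1,w\}$, where
$w-1$ belongs to no other clause of the same family, and $w$ is the right
end of no other clause of either family.
\end{description}
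Within one family, a variable thus plays at most one of the three roles of
left end, middle and right end.

\begin{lemma}\label{lem:normal}
Deciding whether a normal formula has a solution is NP-complete.
\end{lemma}

\begin{proof}
De Berg and Khosravi~\cite{BK12} proved that satisfiability is NP-complete
for CNF formulas that are given with a crossing-free drawing of the
following kind. The variables are disjoint segments of a horizontal line.
Each clause is a horizontal segment joined to its variables by at most
three vertical legs. Clauses above the line have only positive literals,
and clauses below it have only negative literals. By doubling legs, we may
assume that every clause has exactly three.

Replace each variable by a sequence of new variables
\[
y_1,\dots,y_k,\ s_1,\ z_1,\dots,z_l,\ s_3,\ s_2 ,
\]
where the $y_a$ stand for its upper legs and the $z_b$ for its lower legs,
from left to right. Put $\{s_3,s_2\}$ and all $\{y_a,s_1\}$ into $\calC_1$.
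Put $\{s_1,s_2\}$ and all $\{z_b,s_3\}$ into $\calC_0$. Next consider an
original clause with legs $e<f<g$, and let $i=0$ if it is positive and
$i=1$ if it is negative. Insert two variables $g_1,g_2$ immediately before
$g$. Put the two \emph{long} clauses $\{f,g_1\}$ and $\{e,g_2,g\}$ into
$\calC_i$, and put $\{g_1,g_2\}$ into $\calC_{1-i}$.

In each family, the ranges of the long clauses are disjoint or nested
because the drawing has no crossings. The remaining ranges are disjoint or
nested by inspection, and they contain no variable of a long clause of the
same family. The left ends within a family are distinct, and a leg $g$ is
the right end of $\{e,g_2,g\}$ only. So the formula is normal.

In a solution, $x(f)=i$ forces $x(g_1)=1-i$ and then $x(g_2)=i$. Hence
$e,f,g$ do not all have value $i$. Also, $x(y_a)=1$ forces in turn
$x(s_1)=0$, $x(s_2)=1$, $x(s_3)=0$, and $x(z_b)=1$ for all $b$. So we
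satisfy the original formula by making a variable true exactly when one of
its $y_a$ has value $1$. Conversely, take a satisfying assignment. Give the
$y_a$, the $z_b$ and $s_2$ the value of their original variable, and give
$s_1,s_3$ the opposite value. Setting $x(g_2)=x(f)$ and $x(g_1)=1-x(f)$
completes a solution.
\end{proof}

\paragraph{The construction.}
Take a normal formula and an integer $p>2N$. For $C,C'\in\calC_i$ write
$C'\preceq C$ if the range of $C'$ is contained in the range $[u,w]$ of
$C$, and let $n_C$ be the number of such $C'$, including $C$. Define
integers $k_C$, from the inside out, by
\begin{equation}\label{eq:k}
\sum_{C'\preceq C}k_{C'} \;=\; 2(w-u+1)-1 .
\end{equation}
The maximal ranges properly inside $[u,w]$ are disjoint and miss $u$, so
$1\le k_C<2N$.

We build a two-machine calendar with one \emph{segment} per variable, in
the order $1,\dots,N$. The segment of $v$ has eight consecutive parts: two
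\emph{left exits}, two \emph{cores}, two \emph{tails} and two \emph{right
exits}. In the first part of each pair only machine $0$ is open, and in the
second only machine $1$. Exits have length $1$ and cores have length $p-1$.
The tail on machine $i$ has length $p+1-k_C$ if $v$ is the left end of a
clause $C\in\calC_i$, and length $1$ otherwise. The jobs are as follows.
\begin{itemize}
\item For each variable $v$, the window of job $a_v$ consists of the cores
and tails of $v$.
\item For each variable $v$, the window of job $b_v$ is segment $v$,
together with segment $v+1$ if $v$ is the middle of a clause.
\item For each $C\in\calC_i$ with range $[u,w]$, the window of job $c_C$
runs from the tail of $u$ on machine $i$ through both tails of $w$.
\end{itemize}
On machine $i$, the window of $c_C$ contains $w-u$ cores, $2(w-u)$ exits
and $w-u+1$ tails. By (n1), the clauses of $\calC_i$ with left end in
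$[u,w]$ are exactly the $C'\preceq C$. So by (\ref{eq:k}) these tails have
total length $pn_C-(w-u)$, and the number of slots of machine $i$ in the
window of $c_C$ is
\begin{equation}\label{eq:slots}
p\,(n_C+w-u).
\end{equation}
The idea is that each job must do nearly all of its work in the segment
where it is released, which determines the machines of the clause jobs.
The formula is encoded in the few slots that remain.

\begin{theorem}\label{thm:npc}
For every fixed $m\ge2$, with $p$ part of the input, deciding whether all
jobs can be completed without migration is strongly NP-complete.
\end{theorem}

\begin{proof}
An assignment of jobs to machines can be verified by (H), so the problem is
in NP. For hardness take $p=m(N+1)-1$. By Lemmas~\ref{lem:calendar}
and~\ref{lem:normal}, it suffices to show that the jobs above can all be
completed if and only if the formula has a solution.

\claim{1}{If all jobs are completed, then $a_v$ and $b_v$ are on different
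machines for each $v$, and $c_C$ is on machine $i$ for each
$C\in\calC_i$.}

We go through the segments from right to left. Suppose that the claim holds
for the jobs released after segment $v$. Call a slot \emph{spare} if it is
not used by the jobs considered so far. On machine $i$, each later segment
either has $p+2$ slots and releases one job that runs on $i$, or has at
most $2p+1$ slots and releases two such jobs. So each machine has at most
$2N-1$ spare slots after the tails of $v$.

If a clause of $\calC_1$ has left end $v$, then its job is released after
the tail on machine $0$. Since $p>2N$, it runs on machine $1$. Whether or
not this job exists, machine $1$ now has at most $2N$ spare slots after the
cores of $v$, because a tail has length at most $p$. Therefore, if a clause
of $\calC_0$ has left end $v$, its job runs on machine $0$. Now both
machines have at most $2N$ spare slots after the cores of $v$, and hence
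fewer than $2p$ from the start of segment $v$ on. So $a_v$ and $b_v$ cannot
share a machine.

\claim{2}{If all jobs are completed and $x(v)$ is the machine of $a_v$,
then $x$ is a solution.}

Suppose that all variables of some $C\in\calC_i$, with range $[u,w]$, have
value $i$. Let $I$ run from the release time of $a_u$ to the deadline of
$a_w$. By (\ref{eq:slots}), $I$ has $p(n_C+w-u+1)-1$ slots of machine $i$.
It contains the windows of $n_C$ clause jobs that run on machine $i$. For
each $v\in[u,w]$ it also contains the window of the job of $v$ that runs on
machine $i$. Indeed, for $v\in C$ this job is $a_v$. For $v\notin C$ we
have $u<v<w$, and $b_v$ could leave $I$ only if $v=w-1$ were the middle of
another clause, which (n2) excludes. So $I$ must hold $n_C+w-u+1$ jobs on
machine $i$, contradicting (H).

\claim{3}{If $x$ is a solution, then all jobs can be completed.}

Put $a_v$ on machine $x(v)$, $b_v$ on the other machine, and the jobs of
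$\calC_i$ on machine $i$. Fix $i$. The job of $v$ on machine $i$ uses its
core and one \emph{extra} slot. If $x(v)\ne i$, so that this job is $b_v$,
the extra slot is
\begin{itemize}
\item the left exit of $v$, if $v$ is a left end in $\calC_i$;
\item the right exit of $v$, if $v$ is a right end in $\calC_i$;
\item the right exit of $v+1$, if $v$ is a middle in $\calC_i$ and
$x(v+1)=i$.
\end{itemize}
In all other cases the extra slot is the first slot of the tail of $v$. No
slot is used twice.

Let $C\in\calC_i$ have range $[u,w]$. Some variable of $C$ has value $1-i$,
so the left exit of $u$ or the right exit of $w$ is the extra slot of a
variable of $C$. Both exits lie outside the window of $c_C$. No variable
outside $[u,w]$ uses this window, since $u$ is not a right end in
$\calC_i$. Thus the variable jobs use $w-u$ cores and at most $w-u$ extra
slots in the window. By (\ref{eq:slots}), at least $pn_C$ slots remain. The
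windows of the clause jobs on machine $i$ are disjoint or nested, so these
jobs can be placed one by one, from the inside out.
\end{proof}


\section{An $n^{O(\log n)}$-Time Algorithm}

We keep only the slots that lie in some window, which gives a calendar
$\mu_0,\dots,\mu_{T-1}$ with $T\le mn^2p$. We number the jobs so that
$d_1\le\dots\le d_n$, and set
\[
q=2mp, \qquad L=\lceil\log_2T\rceil+1 .
\]
The one-machine algorithms~\cite{Bap99,BCDJV04} use subproblems given by a
time interval and a bound on the job number, that is, by rectangles in a
time--job grid. They cut a schedule at moments when no job below the bound
is waiting. Several machines need not have such moments in common. We cut
along staircases instead, and allow a few jobs to cross each cut.

\paragraph{The grid.}
For $0\le t<T$ and $1\le k\le n$, \emph{cell} $(t,k)$ is the square
$[t,t+1]\times[k-1,k]$. We put labels on the sides of the cells. A vertical
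side is either blank or carries a pair $(i,a)$ with $1\le a\le p$, meaning
that the job of this row still needs $a$ units on machine $i$. A horizontal
side is either blank or \emph{marked}, meaning that the time unit of this
column is taken by a job in a higher row. A \emph{move} at cell $(t,k)$
labels its four sides and earns a profit, according to the following rules.
\begin{description}
\item[(g1)] If $t\ne r_k$, let $\sigma$ be the left label. If $t=r_k$, the
left label must be blank, and we either let $\sigma$ be blank, or let
$\sigma=(i,p)$ for some machine $i$ and earn $w_k$.
\item[(g2)] We may \emph{pass}: the right label is $\sigma$ and the bottom
label equals the top label. If $\sigma=(\mu_t,a)$, the top is blank and
$t<d_k$, we may instead \emph{execute}: the right label is $(\mu_t,a-1)$,
or blank if $a=1$, and the bottom is marked. In row $1$ the bottom is left
blank in both cases.
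\end{description}
A \emph{labeling} of a set of cells chooses a move at each of them, so that
the moves agree on common sides and all sides on the border of the grid are
blank. Labelings of the whole grid correspond exactly to schedules, and
their profit is the weighted throughput.

\paragraph{Algorithm \Grid.}
A \emph{staircase} is a lattice path that moves right and down. A
\emph{region} is a nonempty set of cells that consists of all cells between
two staircases with the same endpoints, each made of at most $2L+3$
straight segments. A \emph{state} is a region together with labels on its
boundary sides, such that at most $12qL+2$ labels are non-blank and those
on the border of the grid are blank.

We compute a value $F(s)$ for each state $s$, in order of increasing area.
Consider all ways to split the region of $s$ into one cell and at most two
regions, and to choose a move at the cell and a state on each region, so
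that all labels agree with each other and with $s$. Then $F(s)$ is the
maximum of the profit of the move plus the values of the chosen states, or
$-\infty$ if there is no such choice. The algorithm returns the value of
the whole grid, and recovers a schedule by tracing back the maximizing
choices.

\begin{theorem}\label{thm:alg}
Algorithm \Grid\ computes a non-migratory schedule of maximum weighted
throughput with $(np)^{O(mp\log(np))}$ arithmetic operations. For fixed $m$
and $p$ this is $n^{O(\log n)}$.
\end{theorem}

\begin{proof}
There are $(nT)^{O(L)}$ regions and $(nTmp)^{O(qL)}$ states, and the work
is polynomial in this number. By induction, every finite $F(s)$ is the
profit of a labeling of the region that agrees with $s$. So the algorithm
returns at most the optimum, and we must show that it reaches the optimum.

Fix a feasible set of maximum weight. Among its schedules, let $S$ be one
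whose sequence of completion times, listed by job number, is
lexicographically smallest. Then $S$ has the following property.
\begin{description}
\item[(e)] A machine never runs a job $b$ while one of its jobs $a<b$ is
released and unfinished.
\end{description}
Otherwise we could exchange this unit of $b$ with the last unit of $a$. Let
$h_k(x,y)$ be the number of units of $[x,y)$ in which $S$ runs jobs greater
than $k$. The first claim is an approximate form of (e) that holds across
machines.

\claim{1}{If $h_k(x,y)\ge q$, then on each machine the jobs $j\le k$ with
$r_j<x$ together use fewer than $p$ units from time $y$ on.}

We use the following operation. Let $X$ be a set of jobs on one machine
that use at least $p$ units of an interval $I$. Suppose that $j\in X$, and
that all units of $j$ outside $I$ lie in the windows of all jobs of $X$.
Delete $j$, and fill its units outside $I$ with work of other jobs of $X$
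moved out of $I$. This frees $p$ of the units that $X$ used in $I$. We say
that we \emph{extract $j$ from $I$}.

Suppose that the claim fails on machine $i$. Let $A$ be the set of its jobs
$j\le k$ that have $r_j<x$ and are unfinished at time $y$. Let $a\in A$
have the latest release time. We can extract $a$ from $[y,T)$. This frees a
set $U\subseteq[y,d_k)$ of $p$ units of machine $i$, and the other jobs of
$A$ only move earlier.

Since $q=2mp$, some machine $i'$ runs jobs greater than $k$ in at least
$2p$ units of $[x,y)$. By (e), $i'\ne i$. Split the jobs that use these
units into those completed by time $y$ and the rest. One of the two sets,
say $B$, uses at least $p$ units of $[x,y)$. If $B$ is the first set, let
$b\in B$ have the latest release time. If $B$ is the second set, let $b$ be
its smallest job. In that case every other $b'\in B$ runs before $b$ is
completed, so (e) gives $r_{b'}<r_b$, and we also have $d_{b'}\ge d_b$. In
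both cases we can extract $b$ from $[x,y)$. This frees a set
$V\subseteq[x,y)$ of $p$ units of machine $i'$, and affects only jobs
greater than $k$.

Now run $a$ in $V$ and $b$ in $U$. This is allowed, since $r_a<x<y<d_a$ and
$r_b<y<d_k\le d_b$. Job $a$ is completed earlier than before, and no job
$j\le k$ is completed later. This contradicts the choice of $S$.

\medskip
Consider the labeling of the grid given by $S$. Call a horizontal or
vertical lattice segment \emph{light} if at most $3q$ of its sides are
non-blank. For $k\ge1$, the segment from $(x,k)$ to $(y,k)$ has exactly
$h_k(x,y)$ non-blank sides.

\claim{2}{From every lattice point, the border can be reached in at most
$L$ rounds, each consisting of a light downward segment followed by a light
rightward segment. Either segment may be empty.}

Let $(x,k)$ be an interior point. If $h_k(x,T)<q$, go right to the border.
Otherwise let $y$ be smallest with $h_k(x,y)=q$, and call $y-x$ the
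\emph{width} of the point. Let $l<k$ be largest with $h_l(x,y)\ge2q$, or
let $l=0$ if there is no such number. One job has only $p$ units, so
$h_l(x,y)<2q+p$.

Go down to $(x,l)$. Each non-blank side on the way belongs to a job $j$
with $l<j\le k$ that has $r_j<x$ and is unfinished at time $x$. Fewer than
$q+p$ of these jobs run during $[x,y)$. By Claim~1, fewer than $mp$ of them
run later. So the segment is light. If $l=0$ we have reached the border.

Otherwise split $[x,y)$ into two intervals, each with at least $q$ units of
jobs greater than $l$. Let $[x',y')$ be the shorter one, and go right to
$(x',l)$. This segment is light because $h_l(x,y)<3q$. The new point has
width at most $(y-x)/2$. Widths lie between $1$ and $T$, so the claim
follows.

\medskip
We now make these paths consistent with each other and use them to cut up
the grid. This step adapts the standard argument that planar graphs of
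small radius have small treewidth~\cite{RS84}.

Let $Z_0$ be the set of border points. For $g=1,\dots,2L$, let $Z_g$ be the
set of points from which a light segment, possibly empty, leads to
$Z_{g-1}$. The segment must go right if $g$ is odd and down if $g$ is even.
By Claim~2, $Z_{2L}$ contains all lattice points. Give each point of
$Z_g\setminus Z_{g-1}$ a pointer in the direction used for $g$. Border
points point along the border, towards the bottom right corner. Let
$\pi(z)$ be the staircase obtained by following the pointers from $z$ to
that corner. A part of a light segment is light, so from a point of
$Z_g\setminus Z_{g-1}$ the pointers lead to $Z_{g-1}$ along one light
segment. Hence $\pi(z)$ has at most $2L+2$ segments and at most $6qL$
non-blank sides. Two such paths stay together once they meet, so they never
cross.

For a cell $c$, let $z_1$, $z_2$ and $z_3$ be its top right, bottom left
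and bottom right corners. Let $R(c)$ be the set of cells between two
staircases: the top side of $c$ followed by $\pi(z_1)$, and the left side
of $c$ followed by $\pi(z_2)$. With the labels given by $S$, this is a
state.

The path $\pi(z_3)$ splits $R(c)\setminus\{c\}$ into an upper and a lower
part. The upper part is empty if $z_1$ points down, and otherwise it is
$R(c')$ for the right neighbor $c'$ of $c$. The lower part is empty if
$z_2$ points right, and otherwise it is $R(c'')$ for the cell $c''$ below
$c$. The algorithm considers this split. By induction on the area, the
value of the state $R(c)$ is at least the profit that $S$ earns in $R(c)$.
For the top left cell $c$, the region $R(c)$ is the whole grid, which
completes the proof.
\end{proof}


\section{A Matching Lower Bound}

We now encode the clique problem with two machines and jobs of length $3$.
A job can be kept off a machine by leaving only two usable slots of that
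machine in its window. We first show that this local condition permits
highly connected systems of windows. A related phenomenon, large clique
minors in circular drawings with $2$-degenerate crossing graphs, was found
by Hickingbotham, Illingworth, Mohar and Wood~\cite{HIMW22}.

\paragraph{Diagrams.}
A \emph{diagram} is a sequence of points on a line, colored $0$ and $1$,
that is built by inserting \emph{triples} one at a time. A triple consists
of three new points of one color. At most two older points may lie between
its first and last point, and they must have the other color. The
\emph{graph} of a diagram has a \emph{line edge} between any two
consecutive points, and an \emph{arc} from the first to the last point of
each triple. Its degrees are at most $3$.

\begin{lemma}\label{lem:diagram}
For every $k$ we can construct, in time $2^{O(k)}$, a diagram whose graph
contains edge-disjoint paths $P_1,\dots,P_k$ and vertex-disjoint paths
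$Q_1,\dots,Q_k$ such that every $P_i$ meets every $Q_j$.
\end{lemma}

\begin{proof}
Start with $k$ \emph{initial} triples, side by side. Let $s$ and $t$ be the
first and last initial points. The \emph{depth} of a line edge is the
number of arcs that pass over it. We perform $k$ rounds, keeping the
invariant that after $h$ rounds every line edge between $s$ and $t$ has
depth $h$ or $h+1$. We call these edges \emph{low} and \emph{high},
respectively.

In a round, let $s=f_1<\dots<f_g=t$ be the current points from $s$ to $t$.
For $j=1,\dots,g$, insert a triple $\alpha_j$ of the color opposite to
$f_j$. Its first point goes immediately before $f_j$, and its other two
points immediately after $f_j$. If the edge $f_{j-1}f_j$ is low, we modify
this as follows.
\begin{itemize}
\item If $f_{j-1}$ and $f_j$ have different colors, the first point of
$\alpha_j$ goes immediately before the last point of $\alpha_{j-1}$. Then
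$\alpha_j$ encloses two older points, both with the color of $f_j$.
\item If they have the same color, then after $\alpha_j$ we insert one more
triple, with the color of $f_j$. The only older points that it encloses are
the last point of $\alpha_{j-1}$ and the first point of $\alpha_j$.
\end{itemize}
All these insertions are allowed. Every piece of a low edge gets one or two
new arcs over it, and every piece of a high edge gets none or one. So the
invariant is preserved. A round multiplies the number of points by at
most~$7$.

After $k$ rounds, send one unit of flow to the right along every arc, and
one unit to the left along every high edge. The net flow across every gap
between $s$ and $t$ is $k$, so the flow is conserved at all points strictly
between $s$ and $t$. It therefore yields $k$ edge-disjoint paths $P_i$,
each from a point $\le s$ to a point $\ge t$. Let $Q_j$ be the path of line
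edges from the first to the last point of the $j$-th initial triple. No arc
has more than one initial point strictly inside, so no arc jumps over
$Q_j$. Hence every $P_i$ meets $Q_j$.
\end{proof}

\paragraph{Constraints.}
Suppose that we want to know whether a graph $G$ has a clique of size $k$.
Take the diagram of Lemma~\ref{lem:diagram}. A \emph{run} is a maximal
sequence of consecutive points of one color. After each run insert a new
vertex of the same color, its \emph{relay}. It subdivides the line edge to
the next run; the last relay is attached by a new line edge. Call the
resulting graph $\Gamma$, and subdivide the paths $P_i$ and $Q_j$
accordingly.

A \emph{value} of a vertex $v$ of $\Gamma$ assigns a vertex of $G$ to each
of the at most four paths $P_i$, $Q_j$ through $v$. It is \emph{valid} if,
whenever $v$ lies on both $P_i$ and $Q_j$, these paths get equal vertices
for $i=j$ and adjacent vertices for $i\ne j$. We encode values by numbers
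in $\{0,\dots,D\}$, where $D=|V(G)|^4$, and regard unused numbers as
invalid. For an edge $e=uv$ of $\Gamma$ with $u<v$, let $R_e$ be the set of
pairs of valid values of $u$ and $v$ that agree on all paths through both.
The paths are connected and every $P_i$ meets every $Q_j$. Therefore
\begin{equation}\label{eq:csp}
\mbox{$G$ has a $k$-clique}\iff
\mbox{there are values $z_v$ with $(z_u,z_v)\in R_{uv}$ for all edges $uv$.}
\end{equation}

\paragraph{The construction.}
Let $p=3$. The calendar has a \emph{zone} of length $3D+3$ for each vertex
of $\Gamma$, in order. Times in a zone are measured from its start. In the
zone of a vertex of color $c$, machine $c$ is open in $[0,3D+1)$ and
machine $1-c$ is open in $[1,3D+3)$. Unless the vertex is a relay, its zone
is preceded by one \emph{additional} unit, in which only machine $1-c$ is
open. The first zone is preceded by two such units.

We now list the jobs, some of which carry a \emph{bonus}. Let $\gamma_v$ be
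the number of edges that leave $v$ to the right, minus the number that
leave it to the left.
\begin{itemize}
\item Each zone has tight \emph{basic} jobs that start at $3z+1$, for
$0\le z<D$.
\item The zone of $v$ has tight \emph{optional} jobs that start at $3z$,
for $0\le z\le D$, with bonus $2\gamma_vz$.
\item Each edge $e=uv$ with $u<v$ has a \emph{class} of jobs $(a,b)$, for
$0\le a,b\le D$. Job $(a,b)$ is released at time $3a$ of zone $u$, and its
deadline is time $3b+3$ of zone $v$. Its bonus is $2(a-b)+1$ if
$(a,b)\in R_e$, and $2(a-b)$ otherwise.
\item One more class has a single job, whose window consists of the first
two units and the first zone. We treat it as the class of a line edge that
enters the first vertex from the left.
\end{itemize}
The jobs are divided into \emph{tiers}. The basic jobs come first and the
optional jobs second. Then comes one tier for each run, from left to right.
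It consists of the classes of the line edges that enter the points of the
run, or its relay, from the left. Finally, the class of each arc is a tier,
in reverse order of insertion of the triples.

The weight of a job in the $h$-th tier from the end is $W^h$ plus its
bonus. Here $W$ is one more than the number of jobs plus twice the sum of
the absolute values of all bonuses. An optimal schedule thus maximizes
lexicographically the numbers of completed jobs in the tiers, and subject
to that it maximizes the total bonus. The instance has size
$2^{O(k)}|V(G)|^{O(1)}$, including the binary encodings of the weights.

\begin{theorem}\label{thm:eth}
Fix $m\ge2$ and $p\ge2m-1$. Unless ETH fails, the non-migratory weighted
throughput problem cannot be solved in time $s^{o(\log s)}$, where $s$ is
the input length. Unless ${\rm FPT}={\rm W[1]}$, it cannot be solved in
polynomial time.
\end{theorem}

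\begin{proof}
We first analyze the instance above.

\claim{1}{A schedule that completes all basic jobs omits an optional job in
each zone. Suppose that in the zone of a vertex $v$ of color $c$ it omits
only the one that starts at $3z_v$. Then the basic and optional jobs leave
exactly three open slots there: unit $3z_v$ on machine $c$, and units
$3z_v+1$ and $3z_v+2$ on machine $1-c$. Every $z_v\in\{0,\dots,D\}$ is
possible.}

Order the $2D+1$ tight jobs of the zone by their start. Two of them overlap
exactly when they are consecutive, so the machines must alternate. The
first fits only on machine $c$ and the last only on machine $1-c$, so not
all can be completed. If only the optional job at $3z_v$ is omitted, then
before it the optional jobs are on machine $c$ and the basic jobs on
machine $1-c$. After it, the roles are exchanged. This is a valid schedule,
and it leaves the stated slots.

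\medskip
Given the numbers $z_v$, call these slots and the additional units
\emph{holes}. Consider a run $v_1,\dots,v_g$ of color $c$, with its relay
$v_{g+1}$ and the preceding relay $v_0$. Its tier \emph{owns} the holes of
machine $1-c$ from zone $v_0$ through zone $v_{g+1}$. There are $3g+3$ of
them: one in zone $v_0$, one before each of the zones $v_1,\dots,v_g$, and
two in each of the zones $v_1,\dots,v_{g+1}$. For the first run, the first
unit of the calendar replaces the hole in zone $v_0$. The tier of a triple
of color $c$ owns the holes of machine $c$ in the zones of its three
points. Every hole has exactly one owner, except for one hole in the last
zone.

Call a schedule \emph{full} if it completes all basic jobs, all but one
optional job in each zone, and exactly one job of each class. For any
numbers $z_v$ there is a full schedule that uses job $(z_u,z_v)$ for each
edge $uv$: cut the holes of each tier into consecutive groups of three.

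\claim{2}{Every optimal schedule is full. If it completes job $(a,b)$ of an
edge $uv$, then $a\le z_u$ and $b\ge z_v$.}

Full schedules exist, so by Claim~1 the first two tiers are as required,
and the $z_v$ are defined. We show by induction over the remaining tiers
that each class contributes one job, and that the jobs of a tier occupy
exactly the holes that it owns. We also show that the job of an edge $uv$
uses a hole in zone $u$ and a hole in zone $v$. This gives the two
inequalities.

Consider the tier of a run of color $c$, with the notation above. The
windows of one class meet at most two zones, which are consecutive. There,
machine $c$ has at most two holes not taken by earlier tiers, because its
two holes in zone $v_0$ belong to the previous run. Machine $1-c$ has at
most five holes there, all owned by this tier. So each class contributes at
most one job, and only on machine $1-c$. By comparison with a full
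schedule, each contributes exactly one, and these $g+1$ jobs fill all
$3g+3$ holes.

For $1\le h\le g$, exactly $3h-1$ of these holes precede zone $v_h$, and
only the first $h$ jobs can reach them. These $h$ jobs end within or before
zone $v_h$, and only the $h$-th can enter it. So the $h$-th job uses one
hole of zone $v_h$ and the next job uses the other. The holes in zones
$v_0$ and $v_{g+1}$ can be used only by the first and the last job,
respectively.

Now consider the tier of a triple of color $c$. Between its first and last
zone, the only holes not taken by earlier tiers are its own and those of
older triples. By the definition of a diagram, there are at most two of the
latter, and they are on machine $1-c$. So the class contributes at most one
job, hence exactly one, and this job uses the three holes of the triple.
This proves Claim~2.

\medskip
Let $\beta$ be the total bonus of all optional jobs. In an optimal
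schedule, the completed optional jobs have total bonus
\[
\beta-\sum_v2\gamma_vz_v\;=\;\beta-\sum_{uv\in E(\Gamma)}2(z_u-z_v).
\]
By Claim~2, the job of edge $uv$ has bonus at most $2(z_u-z_v)+1$, with
equality only if it is job $(z_u,z_v)$ and this pair is in $R_{uv}$. By
(\ref{eq:csp}), the optimal bonus is $\beta+|E(\Gamma)|$ if $G$ has a
$k$-clique, and smaller otherwise. All full schedules have the same weight
apart from bonuses, so the optimal throughput tells whether $G$ has a
$k$-clique.

To obtain an ordinary instance, raise the job length to $2m-1$ by
Lemma~\ref{lem:stretch}, apply Lemma~\ref{lem:calendar} with $\delta=2$,
and raise the job length to $p$. The input length is still
$s=2^{O(k)}|V(G)|^{O(1)}$. A polynomial algorithm would therefore make the
W[1]-complete clique problem fixed-parameter tractable.

Under ETH, $3$-colorability of graphs with $k^2$ vertices cannot be decided
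in time $2^{o(k^2)}$~\cite{IPZ01}. Given such a graph, split its vertices
into $k$ groups of size $k$. Let the vertices of $G$ be the proper
colorings of single groups, and join compatible colorings of different
groups. Then $G$ has a $k$-clique exactly when the given graph is
$3$-colorable. Since $|V(G)|\le k3^k$, we get $s=2^{O(k)}$ and
$s^{o(\log s)}=2^{o(k^2)}$.
\end{proof}

Under ETH, no NP-hard problem has a quasi-polynomial algorithm. By
Theorems~\ref{thm:alg} and~\ref{thm:eth}, for fixed $m\ge2$ and $p\ge2m-1$
the weighted problem is then neither polynomial nor NP-hard.


\section{Arbitrarily Many Machines}

In this section $m$ is part of the input and all instances are ordinary.
Both results rest on the following necessary condition.

\begin{lemma}\label{lem:residue}
Let $\calJ$ be feasible and let $\theta$ be a residue modulo $p$. Then each
job of $\calJ$ can be given a time unit of residue $\theta$ in its window,
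so that no unit is given to more than $m$ jobs.
\end{lemma}

\begin{proof}
An interval of length $\ell$ has at least $\lfloor\ell/p\rfloor$ units of
residue $\theta$. So the jobs of each machine still satisfy (H) if we
shorten them to length $1$ and open only the units of residue $\theta$.
\end{proof}

\begin{theorem}\label{thm:two}
For $p\le2$, the non-migratory weighted throughput problem can be solved in
polynomial time for any number of machines.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stretch} we may assume that $p=2$. By
Lemma~\ref{lem:residue}, each job of a feasible set can be given one even
and one odd unit in its window, with no unit used more than $m$ times.
Conversely, given such an assignment, view each job as an edge between its
two units. This is a bipartite multigraph with degrees at most $m$. By
K\H{o}nig's edge-coloring theorem it splits into $m$ matchings, and each
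matching is a schedule for one machine.

A heaviest set with such an assignment is given by an integral flow of
maximum profit. The source is joined to each even unit, and each odd unit
to the sink, by arcs of capacity $m$. Job $j$ is an arc of capacity $1$ and
profit $w_j$, which is entered from the even units of its window and leads
to the odd ones. The windows contain only $O(n^2)$ units.
\end{proof}

\begin{theorem}\label{thm:three}
For every fixed $p\ge3$, with $m$ part of the input, the non-migratory
weighted throughput problem is strongly NP-hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stretch} we may assume that $p=3$. We reduce from
three-dimensional matching~\cite{Kar72}: given triples in
$X\times Y\times Z$, can some of them cover every element exactly once? We
assume that every element occurs in a triple.

\medskip\noindent{\it Holes.}
We choose the following time units, called \emph{holes}, from left to right
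in an interval $[0,T)$ of linear length. Each $x\in X$ gets two consecutive
holes with residues $1,2$. Next, each $z\in Z$ that occurs in $d$ triples
gets $3d-1$ consecutive holes, with residues $2,0,1,2,0,\dots,1,2,0$. Those
of residue $1$ are \emph{separators}. They separate $d$ pairs of holes,
which we name after the $d$ triples. Last, each $y\in Y$ gets two
consecutive holes with residues $0,1$.

A separator has \emph{price} $T+1$. Any other hole $t$ has price $t+1$ if
it has residue $2$ or belongs to $X$, and price $T-t$ if it has residue $0$
or belongs to $Y$.

\medskip\noindent{\it Main jobs.}
Each main job has three \emph{designated} holes. Its window runs from the
first through the last of them, and its weight is the sum of their prices.
A triple $\tau=(x,y,z)$ has two main jobs. One has the holes of $x$ and the
second hole of $\tau$. The other has the first hole of $\tau$ and the holes
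of $y$. A separator also has two main jobs, each with the separator itself
and one of the two adjacent pairs. For every main job and every residue,
the designated hole of that residue is the unique cheapest one in the
window.

The holes can be partitioned into designated sets of main jobs if and only
if the matching instance has a solution. Indeed, the jobs that cover the
separators of $z$ leave exactly one pair $\tau_z$, and it can be any pair.
This pair must be covered by the two jobs of $\tau_z$. These jobs cover the
holes of $X$ and $Y$ exactly once if and only if the triples $\tau_z$ form
a solution.

\medskip\noindent{\it Frame jobs.}
Let $H$ be the number of holes and let $m=6H$. Let $h(t)=1$ if $t$ is a
hole, and $h(t)=0$ otherwise. Define
\[
g_{-3}=g_{-2}=g_{-1}=2H,\qquad g_t=g_{t-3}+h(t-1)-h(t)\quad(0\le t<T).
\]
Then $g_t\ge H$ and $g_{t-2}+g_{t-1}+g_t=m-h(t)$. For $-2\le t<T$, add
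$g_t$ tight \emph{frame} jobs that start at $t$, each heavier than all main
jobs together. They cover each unit $t\in[0,T)$ exactly $m-h(t)$ times, and
no unit more than $m$ times. Intervals that cover no point more than $m$
times fit on $m$ machines. So an optimal schedule completes all frame jobs.

\medskip
We claim that its main jobs have total weight at least the total price
$\Pi$ of the holes if and only if the partition above exists. Apply
Lemma~\ref{lem:residue} to each residue. A frame job has only one unit of
each residue, so the main jobs receive disjoint sets of holes, each with
one hole of every residue from the job's window. Hence their weight is at
most $\Pi$. Equality requires that each job receives its designated holes
and that all holes are used.

Conversely, take a partition, and run its $H/3$ jobs in their designated
holes. The gaps between the holes of one job have lengths divisible by $3$.
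Fill them with frame jobs to obtain a busy interval. There are enough frame
jobs to do this for all jobs, because $g_t\ge H$. These busy intervals and
the unused frame jobs cover no unit more than $m$ times, so they fit on $m$
machines. No job migrates, and the main jobs have weight $\Pi$. All numbers
in the reduction are polynomially bounded.
\end{proof}


\section{Final Remarks}

Theorem~\ref{thm:alg} also helps for large $p$ if the machines may be
slightly faster. Fix an integer $g\ge1$, measure time in units of
$p/(g+2)$, round the windows inwards to integers, and shorten the jobs to
length $g$. The windows of any $h\ge1$ jobs that shared a machine still
span at least $h(g+2)-2\ge hg$ units, so feasible sets remain feasible by
(H). For fixed $m$ and $g$, we thus find in time $n^{O(\log n)}$ a schedule
for machines of speed $1+2/g$ whose weighted throughput is at least the
non-migratory optimum at speed $1$.

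Two questions are left open. For fixed $m\ge3$ and $3\le p<2m-1$, we have
the quasi-polynomial algorithm but no lower bound, because
Lemma~\ref{lem:calendar} does not apply. Also, the reductions in
Theorems~\ref{thm:eth} and~\ref{thm:three} depend on weights, and in
Theorem~\ref{thm:eth} the weights are exponentially large. For fixed
$p\ge3$, we do not know whether feasibility or unweighted throughput is
polynomial, even on two machines.


\end{document}
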